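# Massive Activations Condense on One Neuron and One Coordinate in a Gibbs Model of Wide Transformers with a Prescribed Attention Sink

Claude

*Autonomous unpublished manuscript*

## Abstract

Massive activations at attention sinks are created by a few early neurons, persist across layers, and occupy very few coordinates. We derive this structure in an equilibrium model of training. We study the first token of a pre-norm causal Transformer with SwiGLU blocks, Gaussian weight priors and uniformly distributed RMSNorm gains. The attention it receives is prescribed, and a quadratic penalty of strength $\beta>0$ acts on the values it broadcasts in the $L$ layers after the first block. For fixed $\beta$ and $L\ge6$, as the width $d$ grows, its norm under the Gibbs measure has order $d^{2/3}$ instead of $d^{1/2}$. One neuron creates this state, and its direction then stays asymptotically constant. For $L\ge28$ there is a sharp transition at an explicit $\beta_c$: the largest coordinate carries a fraction $(1-\beta_c/\beta)_+$ of the squared norm. Above the transition, the gain on this coordinate vanishes in every penalized layer. In the same model, head-wise value gating removes the phenomenon, while constant gains with two possible first tokens give a large but dense state.

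## 1. Introduction

Language models direct much of their attention to the first token (Xiao et al., 2023), whose hidden state contains a few enormous entries (Sun et al., 2024). These *massive activations* have a consistent anatomy. An early feed-forward block writes them, a few weights are responsible, and the following blocks barely change them (Yu et al., 2024; Sun et al., 2026).

Wang & Lin (2026) point out that this is puzzling, since RMSNorm hides the norm of a hidden state from every layer that reads it. They propose that a large norm limits mixing between the sink and the other tokens. Assuming a sink, they prove an upper bound on the attention Jacobian that decreases with the sink's norm. This shows that a large norm can help, but it does not show that one is produced. They also leave open why the activations are sparse in Llama and dense in the models of Park et al. (2025).

We ask what a *typical* network looks like when the signal broadcast by its sink is penalized. The penalty does not require a large norm, because each value matrix could simply annihilate the sink's normalized state. We show that at large width almost all of the Gibbs measure nevertheless lies on networks with massive activations.

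Our results concern fixed depth, diverging width, prescribed attention weights, and the priors of Section 3. The contributions are as follows:

- With at least six penalized layers, we prove that the sink has norm of order $d^{2/3}$. One neuron of the first block creates this norm, and every later sublayer changes the state by only $O(\sqrt d)$ (Theorem 4.1).
- With at least 28 penalized layers, we find the exact threshold for concentration on one coordinate and the limiting share of that coordinate (Theorem 4.2). We then compute the effect of deleting it before or after RMSNorm (Corollary 5.1).
- We show that head-wise gating removes massive activations in this model. Without coordinate-wise gains, two possible first tokens still produce a large norm, but its direction is dense (Theorem 4.3).

## 2. Related Works

**Attention sinks.** Sinks have small value vectors (Gu et al., 2024; Guo et al., 2024) and have been interpreted as a guard against over-mixing (Barbero et al., 2025). Ran-Milo (2026) proves that they are necessary for a trigger-conditional task. Varre et al. (2026) study the concentration of softmax weights under gradient flow. We take the sink as given.

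**Massive activations.** The closest work is Wang & Lin (2026), from which we take the anti-mixing principle and the idea that a large norm keeps keys and values stable across layers. Chen et al. (2026) prove a related sufficient condition for attenuating gradients. Qiu et al. (2026) observe small RMSNorm gains on outlier coordinates and prove that such an outlier lowers a bound on the normalized vector. These results start from a large activation and derive its effects. Guo et al. (2024) and McClendon et al. (2026) attribute its growth to Adam's preconditioning. Outliers do persist under Adam when the gains are removed (He et al., 2024), so gains are not their only possible cause. The mechanism proved here needs no preconditioning.

**Probabilistic tools.** We use Gaussian hypercontractivity (Nelson, 1973). The principle that a large heavy-tailed sum is realized by one term is classical (Nagaev, 1969), and it underlies condensation in mass-transport models (Majumdar et al., 2005). Products of parameters are known to induce sparsity (Hoff, 2017) and heavy-tailed network priors (Vladimirova et al., 2019). The additional difficulty here is that the hidden state changes between layers, by steps that depend on the gains.

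## 3. Preliminaries

**Transformer blocks.** Consider a pre-norm causal Transformer without biases, with width $d$, FFN width $N=4d$, and blocks $0,\dots,L$. The first token attends only to itself, so its trajectory does not depend on other tokens.

Number the sublayers $k=1,\dots,n$ with $n=2L+1$, omitting the final FFN. Let $h_0$ be the token's embedding and $h_k$ its state after sublayer $k$. With gain vector $g_k$, the RMSNorm output is

$$x_k=\sqrt d\;g_k\odot u_{k-1},\qquad u_k=h_k/\|h_k\|.$$

Writing $\phi(z)=z/(1+e^{-z})$, the updates are

$$\begin{aligned}
h_k&=h_{k-1}+W_O^{(k)}v_k,& v_k&=W_V^{(k)}x_k&&(k\text{ odd}),\\
h_k&=h_{k-1}+W_3^{(k)}m_k,& m_k&=\phi(W_1^{(k)}x_k)\odot W_2^{(k)}x_k&&(k\text{ even}).
\end{aligned}$$

Here $v_k\in\mathbb R^d$ concatenates the values of all heads.

**Attention sinks.** The sink layers are the attention sublayers after block 0, namely $\mathcal S=\{3,5,\dots,n\}$. In each of their heads, position $t\le T$ gives the first token a prescribed weight $\alpha_t$. That token then contributes $\alpha_tv_k$ to the head outputs at position $t$. We penalize these contributions:

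$$\mathcal E=\frac{\beta_0}{2}\sum_{k\in\mathcal S}\sum_{t\le T}\|\alpha_tv_k\|^2=\frac\beta2\sum_{k\in\mathcal S}\|v_k\|^2,\qquad \beta=\beta_0\sum_{t\le T}\alpha_t^2 .$$

**Gibbs measure.** Under the prior $P$, all parameters are independent. The embedding is $\mathcal N(0,I_d)$, matrix entries are $\mathcal N(0,1/\text{fan-in})$, and gains are uniform on $[0,1]$. We study

$$d\mu=Z^{-1}e^{-\mathcal E}\,dP .$$

This is the equilibrium law associated with Langevin training of all these parameters on $\mathcal E$, with weight decay and with gains reflected at $0$ and $1$. Under $P$, hidden states have norm $O_P(\sqrt d)$.

Throughout, $L$ and $\beta$ are fixed and $d\to\infty$. Positive constants $c,C$ may depend on $L$ and $\beta$. Limits are in $\mu$-probability, and "w.h.p." means with $\mu$-probability tending to one.

## 4. Theoretical Analysis

### 4.1. Main Results

**Theorem 4.1.** *In the model of Section 3, fix $L\ge6$ and $\beta>0$.*

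*(a) W.h.p., $\|h_0\|,\|h_1\|\le C\sqrt d$, and for all $2\le k\le n$,*

$$c\,d^{2/3}\le\|h_k\|\le C\,d^{2/3},\qquad \|h_k-h_2\|\le C\sqrt d .$$

*(b) If $j_*$ maximizes $|m_{2,j}|$, then $m_{2,j_*}^2/\|m_2\|^2\to1$.*

*(c) The same block 0, applied to a fresh independent $\mathcal N(0,I_d)$ embedding in place of $h_0$, returns a state of norm $O_P(\sqrt d)$.*

To describe the direction of the state, define

$$\psi(t)=\int_0^1e^{-t^2g^2/2}\,dg,\qquad \beta_c=\frac{L}{L-1}\cdot\frac{\int_{\mathbb R} t^2\psi(t)^L\,dt}{\int_{\mathbb R}\psi(t)^L\,dt}.$$

**Theorem 4.2.** *In the model of Section 3, fix $L\ge28$ and $\beta>0$. Let $i_*$ maximize $|h_{2,i}|$. For every $2\le k\le n$,*

$$\frac{h_{k,i_*}^2}{\|h_k\|^2}\to\Big(1-\frac{\beta_c}{\beta}\Big)_+,\qquad \max_{i\ne i_*}\frac{h_{k,i}^2}{\|h_k\|^2}\to0 .$$

*If $\beta>\beta_c$, then w.h.p.*

$$\max_{k\in\mathcal S}g_{k,i_*}\le Cd^{-1/6}\log d,\qquad \big|(W_3^{(2)})_{i_*j_*}\big|\ge c .$$

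**Meaning of the theorems.** The proofs and a discussion of the assumptions are in Appendix A. Informally, the mechanism has three parts.

- *The layers favor a common direction.* A layer meets the penalty more easily when the large coordinates of the state have small gains. Such directions are exponentially rare. If the direction stays fixed, this rarity is paid for once, and all $L$ layers benefit. Turning by an angle $\theta$ costs order $d\theta^2$ in log-probability.
- *One neuron fixes the direction cheaply.* Multiplying the norm by $\rho$ reduces later turns to $\theta\approx1/\rho$. One SwiGLU neuron achieves this at cost $\rho\sqrt d$. Balancing against $d/\rho^2$ gives $\rho=d^{1/6}$. The norm therefore matters even though no layer can read it.
- *The excess norm condenses.* The ordinary coordinates can hold only a fraction $\beta_c/\beta$ of the squared norm. Every exceptional coordinate needs $L$ small gains, so the remainder goes to just one.

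### 4.2. Explanation of Existing Phenomena

**Sparse activations accompany sinks.** A sink with $\alpha_t\ge1-\varepsilon$ has $\beta\ge\beta_0T(1-\varepsilon)^2$. This contains the square of the factor $\sqrt T(1-\varepsilon)$ in the bound of Wang & Lin (2026). Uniform causal attention has $\alpha_t=1/t$ and $\beta<\beta_0\pi^2/6$.

Suppose $L\ge28$ and $\beta_0<6\beta_c/\pi^2$. Then uniform attention gives no dominant coordinate at any fixed length, whereas a sink gives one once $T>\beta_c/(\beta_0(1-\varepsilon)^2)$. The threshold concerns sparsity only, since the order $d^{2/3}$ holds for every $\beta>0$.

**Super weights.** Above the threshold, the down-projection entry joining neuron $j_*$ to coordinate $i_*$ has constant size, against a prior scale of $d^{-1/2}$. This matches the location of the super weights of Yu et al. (2024).

**KV biases, gating and normalization.** If a learned key-value bias takes all the attention, then $\beta=0$ and the first token follows the prior. The next theorem treats other modifications.

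**Theorem 4.3.** *Fix $L\ge1$ and $\beta>0$, and modify the model of Section 3 in one of the following ways.*

*(a) Use a fixed number of heads. In each sink layer, multiply each head's value by $\operatorname{sigmoid}\langle\omega,x_k\rangle$, with a separate prior vector $\omega\sim\mathcal N(0,I/d)$. Penalize the gated values. Then w.h.p. $\|h_k\|\le C\sqrt d$ and $\|h_k\|_\infty\le C\log d$ for all $k$.*

*(b) Fix all gains to $1$. Then $\|h_k\|=O_P(\sqrt d)$ for all $k$.*

*(c) Fix all gains to $1$, allow two first tokens with independent prior embeddings, and add their penalties. Then for each token, $\|h_2\|\ge cd^{2/3}$ w.h.p., and $u_2$ is uniform on the sphere.*

Part (a) agrees with the value-gating experiments of Qiu et al. (2025). Part (c) gives the large but dense state that Wang & Lin (2026, Appendix C) observe in the models of Park et al. (2025), which have no coordinate-wise gains.

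## 5. Intervention Analysis

Wang & Lin (2026) find that deleting the largest entries is much more harmful before RMSNorm than after it. They also find that deletion before RMSNorm enlarges the sink's keys and values. Within one layer, our model gives an exact counterpart.

**Corollary 5.1.** *In the setting of Theorem 4.2, let $\beta>\beta_c$ and $k\in\mathcal S$. Zeroing coordinate $i_*$ after RMSNorm changes the sink's concatenated key and value by a relative error $o_P(1)$. Zeroing it before RMSNorm multiplies both by $\sqrt{\beta/\beta_c}$, up to a relative error $o_P(1)$.*

*Proof.* Theorem 4.2 gives $|x_{k,i_*}|\le Cd^{1/3}\log d=o(\sqrt d)$. The first intervention replaces $x_k$ by $x_k-x_{k,i_*}e_{i_*}$. The second also divides this vector by $(1-u_{k-1,i_*}^2)^{1/2}\to\sqrt{\beta_c/\beta}$. By Lemma A.1, the matrices have bounded operator norm and $\|x_k\|,\|v_k\|\ge c\sqrt d$. The key matrix keeps its independent Gaussian law, so the key also has norm at least $c\sqrt d$ w.h.p. ∎

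## 6. Conclusion

In a wide Transformer at equilibrium, penalizing what a prescribed sink broadcasts is enough to produce a large, persistent state written by one neuron. With enough layers, the state concentrates on one coordinate beyond an explicit threshold. We have not derived the sink itself, bounded the time needed to reach equilibrium, or treated a full language-modeling loss. Whether the exponent $2/3$ describes models trained with Adam remains an empirical question.

## References

- Barbero, F., et al. (2025). Why do LLMs attend to the first token? arXiv:2504.02732.
- Chen, Y., Lin, Z., Yao, Q. (2026). Attention sinks induce gradient sinks. arXiv:2603.17771.
- Gu, X., et al. (2024). When attention sink emerges in language models. arXiv:2410.10781.
- Guo, T., et al. (2024). Active-dormant attention heads. arXiv:2410.13835.
- He, B., et al. (2024). Understanding and minimising outlier features in neural network training. arXiv:2405.19279.
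- Hoff, P. (2017). Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Stat. Data Anal.* 115.
- Majumdar, S., Evans, M., Zia, R. (2005). Nature of the condensate in mass transport models. *Phys. Rev. Lett.* 94.
- McClendon, S. A., Gallego-Feliciano, J., Saravanos, A. (2026). The life cycle of a massive activation. arXiv:2610.00423.
- Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold. *Theory Probab. Appl.* 14.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Park, J., et al. (2025). Outlier-safe pre-training for robust 4-bit quantization of large language models. arXiv:2506.19697.
- Qiu, Z., et al. (2025). Gated attention for large language models. arXiv:2505.06708.
- Qiu, Z., et al. (2026). A unified view of attention and residual sinks. arXiv:2601.22966.
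- Ran-Milo, Y. (2026). Attention sinks are provably necessary in softmax Transformers. arXiv:2603.11487.
- Sun, M., et al. (2024). Massive activations in large language models. arXiv:2402.17762.
- Sun, S., et al. (2026). The spike, the sparse and the sink. arXiv:2603.05498.
- Varre, A., Rofin, M., Flammarion, N. (2026). Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.
- Vladimirova, M., et al. (2019). Understanding priors in Bayesian neural networks at the unit level. *ICML*.
- Wang, H., Lin, Y. (2026). Towards understanding massive activations in attention sink mechanism. *ICML*.
- Xiao, G., et al. (2023). Efficient streaming language models with attention sinks. arXiv:2309.17453.
- Yu, M., et al. (2024). The super weight in large language models. arXiv:2411.07191.

## A. Proofs

### A.1. Preliminaries

We always take $d$ large. Put $q_k=\|g_k\odot u_{k-1}\|\le1$. Let $p_k$ be the preactivation vector, which is $v_k$ for odd $k$ and $(W_1^{(k)}x_k,W_2^{(k)}x_k)$ for even $k$. Let $\sigma_k$ be the root mean square of the entries of $v_k$ or $m_k$, respectively, and set $\sigma_0=1$.

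Each Gaussian matrix acts on one vector independent of it. Hence under $P$,

$$p_k=q_k\zeta_k,\qquad h_k=\sum_{j=0}^k\sigma_j\xi_j,$$

where the $\zeta_k,\xi_k$ are standard Gaussian vectors, independent of each other and of the gains. For even $k$, write $\zeta_k=(a_k,b_k)$.

For $k\in\mathcal S$, the conditional mean of $e^{-\beta\|v_k\|^2/2}$ given the earlier sublayers is $\Phi(u_{k-1})$, where

$$\Phi(u)=E_g(1+\beta\|g\odot u\|^2)^{-d/2}=E_{s\sim\chi_d^2}\prod_i\psi(\sqrt{\beta s}\,u_i)\ \ge\ (1+\beta)^{-d/2}.\tag{1}$$

We write $\Phi(h)$ for $\Phi(h/\|h\|)$. Define

$$\Pi=\prod_{a=1}^L\Phi(u_{2a}),\qquad d\tilde P=e^{-\mathcal E}\Pi^{-1}dP .$$

Then $\tilde P$ is a probability measure, and $\mu(B)=Z^{-1}\tilde E[\mathbf 1_B\Pi]$. It has the following properties:

- Block 0 has its prior law.
- For $k\in\mathcal S$, given the past and $g_k$, we have $\zeta_k\sim\mathcal N(0,(1+\beta q_k^2)^{-1}I)$.
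- Each $\xi_k$ is standard Gaussian, independent of the past and of $(g_k,\zeta_k)$.
- $\tilde E[\sigma_k^2\mid\text{past}]\le1$, because $|\phi(z)|\le|z|$.

Let $\|\cdot\|_p$ be the $L^p$ norm for the uniform probability measure $du$ on the sphere. Set

$$Z_*=\|\Phi\|_L^L,\qquad \nu(du)=\Phi(u)^Ldu/Z_*,\qquad D=\lceil d^{2/3}\log d\rceil .$$

Let $\operatorname{top}(x)$ be the sum of the $D$ largest values of $x_i^2$. The following lemmas are proved in Section A.6.

**Lemma A.1.** *For some constant $M$, the following event $\mathcal G$ has $\mu(\mathcal G^c)\le e^{-d}$. All weight matrices have operator norm at most $M$, and for all $k$,*

$$q_k\ge 1/M,\quad 1/M\le\sigma_k\le d,\quad \|\zeta_k\|\le M\sqrt d,\quad \sqrt d/M\le\|\xi_k\|\le M\sqrt d .$$

**Lemma A.2.** $Z\ge Z_*e^{-Cd^{2/3}}$.

**Lemma A.3.** *Let the event $B$ depend only on $(\sigma_j,\xi_j)_j$. For one index $k$, let the event $A$ depend only on $(h_{k-1},g_k)$ and, if $k$ is even, on $(a_k,b_k/\|b_k\|)$. If $\tilde P(A\mid h_{k-1})\le\eta$, then*

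$$\mu(\mathcal G\cap A\cap B)\le\eta\,e^{Cd^{2/3}}\sup_\sigma E_\sigma[\mathbf 1_B\Pi]/Z_* .$$

*Here $E_\sigma$ averages over the $\xi_j$ with deterministic step sizes $\sigma\in[1/M,d]^n$.*

Under $E_\sigma$, each $u_k$ is uniform on the sphere. For any set $U$ of directions, Hölder's inequality therefore gives

$$E_\sigma[\mathbf 1\{u_2\in U\}\Pi]\le\nu(U)^{1/L}Z_*\le Z_* .\tag{2}$$

**Lemma A.4.** *Let $L\ge6$.*

*(i) For each $\delta>0$, $\ \nu\big(|\operatorname{top}(u)-(1-\beta_c/\beta)_+|>\delta\big)\le e^{-cD}$.*

*(ii) For $0\le t\le1$, $\ \|\Phi\|_{L-t}^L\le Z_*e^{-ctd}$.*

**Lemma A.5.** *For $q\in(0,1]$ and independent standard Gaussians $a_j,b_j$, let $X_j=(\phi(qa_j)b_j/q)^2$ and $\Sigma=\sum_{j\le N}X_j$.*

*(i) For $y\ge CN$, $\ P(\Sigma\ge y)\le e^{-\sqrt y/5}$.*

*(ii) For each $\delta\in(0,1)$, $\ P(\max_jX_j\le(1-\delta)y\mid\Sigma=y)\to0$, uniformly over $q\in[1/M,1]$ and $y\in[cd^{4/3},Cd^{4/3}]$.*

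In an FFN sublayer, $N\sigma_k^2=q_k^4\Sigma$.

**Lemma A.6.** *Let $a\ge\ell>0$ and $r^2=a^2+\ell^2$, and let $g,g'$ be independent and uniform on $[0,1]$. At $y\in(0,r)$, the density of $\|(ga,g'\ell)\|$ is within absolute constant factors of*

$$\frac1r\min\Big\{1,\ \frac y\ell,\ \frac{r^2-y^2}{\ell^2}\Big\}.$$

We also use the two-function form of Nelson's inequality. Let $X,Y$ be jointly Gaussian standard vectors with cross-covariance $rI$. If $p,p'\ge1$ and $(p-1)(p'-1)\ge r^2$, then for $F,G\ge0$,

$$E[F(X)G(Y)]\le (EF(X)^p)^{1/p}(EG(Y)^{p'})^{1/p'}.\tag{3}$$

### A.2. Discussion on the Assumptions

Block 0 is unpenalized so that an FFN precedes the sink layers, as the step-up block does in trained models. The exponent $2/3$ uses the quadratic growth of SwiGLU and the boundedness of the gains. The sparsity argument uses the positive prior density of the gains at zero. We do not claim that the depths 6 and 28 are optimal.

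The proof of Theorem 4.1(a) gives failure probability $e^{-K'd^{2/3}}$ for any prescribed $K'$, with constants depending on $K'$. Part (a) therefore survives adding to $\mathcal E$ any loss whose range has length $O(d^{2/3})$.

### A.3. Proof of Theorem 4.1

**(a) The direction freezes.** Fix deterministic step sizes and let $S_k^2=\sum_{j\le k}\sigma_j^2$. The vectors $Y_k=h_k/S_k$ form a Markov chain of standard Gaussians. For $1\le a<L$, the correlation of $Y_{2a}$ and $Y_{2a+2}$ is $r=S_{2a}/S_{2a+2}$. Put $\theta_a^2=1-r^2$ and $p=L-\theta_a^2/2$.

By the Markov property, $E_\sigma\Pi=E_\sigma[F(Y_{2a})G(Y_{2a+2})]$, where

$$F=E_\sigma\Big[\prod_{j\le a}\Phi(Y_{2j})\Bigm|Y_{2a}\Big],\qquad G=E_\sigma\Big[\prod_{j>a}\Phi(Y_{2j})\Bigm|Y_{2a+2}\Big].$$

By Jensen and Hölder, the $L^{p/a}$ norm of $F$ is at most $\|\Phi\|_p^a$, and the $L^{p/(L-a)}$ norm of $G$ is at most $\|\Phi\|_p^{L-a}$. Moreover,

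$$\Big(\frac pa-1\Big)\Big(\frac p{L-a}-1\Big)=\frac{(L-a-\theta_a^2/2)(a-\theta_a^2/2)}{a(L-a)}\ge(1-\theta_a^2/2)^2\ge r^2 .$$

Thus (3) and Lemma A.4(ii) give $E_\sigma\Pi\le\|\Phi\|_p^L\le Z_*e^{-cd\theta_a^2}$. By Lemma A.3,

$$\mu\big(\mathcal G\cap\{\max_a\theta_a^2>Kd^{-1/3}\}\big)\le e^{(C-cK)d^{2/3}} .$$

Take $K$ large. On the rest of $\mathcal G$ we have $S_{2L}\le2S_2$, and so

$$\sigma_k^2\le4Kd^{-1/3}S_2^2\qquad(3\le k\le2L).\tag{4}$$

Since $\sigma_3\ge1/M$, this forces $S_2\ge cd^{1/6}$. On $\mathcal G$, every odd $k$ has $\sigma_k\le M$. Hence $\sigma_2\ge cd^{1/6}$.

For the upper bound, let $A=\{\sigma_2/\|b_2\|\ge Kd^{-1/3}\}$. This event is independent of $\|b_2\|$, and $P(\|b_2\|\ge\sqrt d)\ge1/2$. By Lemma A.5(i),

$$P(A\mid h_1)\le2P(\sigma_2\ge Kd^{1/6}\mid h_1)\le2e^{-2Kd^{2/3}/5}.$$

Lemma A.3 and (2) give $\mu(\mathcal G\cap A)\le e^{(C-cK)d^{2/3}}$. On $\mathcal G\setminus A$ we have $\sigma_2\le MKd^{1/6}$. Then (4) and $\sigma_n\le M$ give $\sigma_k\le C$ for all $k\ne2$. Part (a) follows from $h_k=\sum_{j\le k}\sigma_j\xi_j$ and the bounds on $\|\xi_j\|$.

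**(b) One neuron.** In the variables $(g_k,\zeta_k,\xi_k)_k$, the penalty depends on $\zeta_2$ only through $\sigma_2$. Given $(q_2,\sigma_2)$, the law of $\zeta_2$ is therefore the same under $\mu$ and $P$. W.h.p., $q_2\ge1/M$ and $N\sigma_2^2/q_2^4\asymp d^{4/3}$. Lemma A.5(ii) now gives the claim.

**(c) A fresh token.** The first sublayer maps a fresh embedding $e$ to $h'=e+sBe$, where $s=\sqrt d/\|e\|\to1$ and $B=W_O^{(1)}W_V^{(1)}\operatorname{diag}(g_1)$. On $\mathcal G$, $\|B\|\le M^2$.

Under $P$, given $g_1$ and any $W_V^{(1)}$ of norm at most $M$, the trace of $B$ is a centered Gaussian with variance at most $M^2$. Since $Z\ge e^{-Cd}$, we have $|\operatorname{tr}B|\le d^{3/4}$ w.h.p. Hence $\langle e,h'\rangle/d\to1$, and $\sqrt d/2\le\|h'\|\le C\sqrt d$ w.h.p.

On this event, and when $s\le2$, each FFN preactivation is bounded by $C(|\langle w,e\rangle|+|\langle w',e\rangle|)$, for vectors $w,w'$ of norm at most one that do not depend on $e$. Gaussian fourth moments show that the hidden vector has squared norm $O_P(d)$. Finally, $\|W_3^{(2)}\|\le M$. ∎

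### A.4. Proof of Theorem 4.2

**Step 1: the mass of the largest $D$ coordinates.** Since $D/d^{2/3}\to\infty$, Lemma A.3, inequality (2) and Lemma A.4(i) give

$$\operatorname{top}(u_2)\to(1-\beta_c/\beta)_+.\tag{5}$$

It remains to show that one coordinate carries all of this mass.

**Step 2: the RMSNorm outputs have no heavy coordinates.** Fix $k\in\mathcal S$, work under $\tilde P$ given $h_{k-1}$, and put $s=\|\zeta_k\|^2$. By (1), the event $s<cd$ has probability at most $(1+\beta)^{d/2}P(\chi_d^2<cd)\le e^{-d}$ for small $c$.

Given $s$, the $|x_{k,i}|$ are independent. Each has the law of $|\mathcal N(0,d/(\beta s))|$ conditioned to be at most $\sqrt d\,|u_{k-1,i}|$. For $s\ge cd$, the conditional mean of $e^{c'x_{k,i}^2}$ is therefore at most $2$, for some $c'>0$.

A union bound over $D$-element sets shows that $\operatorname{top}(x_k)>CD\log d$ has probability at most $2e^{-D}$. By Lemma A.3 and (2), w.h.p.

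$$\operatorname{top}(x_k)\le Cd^{2/3}\log^2d\qquad(k\in\mathcal S).\tag{6}$$

Put $z_k=\sqrt d\,u_k$ and

$$\tau_i=1+\max_{k\ge2}|z_{k,i}-z_{2,i}|+\max_{k\in\mathcal S}|x_{k,i}|.$$

Theorem 4.1(a) gives $\|z_k-z_2\|\le Cd^{1/3}$. Together with (6), w.h.p.

$$\sum_{i\in I}\tau_i^2\le Cd^{2/3}\log^2d\quad\text{whenever }|I|\le D.\tag{7}$$

**Step 3: the gains of block 0 avoid the endpoints.** Let $\gamma_s$ be the density of $\mathcal N(0,s^2I)$. The joint $\mu$-density of $(h_k,g_k,p_k)_k$ is proportional to

$$e^{-\mathcal E}\,\gamma_1(h_0)\prod_{k=1}^n\mathbf 1\{g_k\in[0,1]^d\}\,\gamma_{q_k}(p_k)\,\gamma_{\sigma_k}(h_k-h_{k-1}).\tag{8}$$

Here $\mathcal E$ and the $\sigma_k$ are functions of the $p_k$ alone. Given all other variables, $g_{k,i}$ thus has density proportional to $\gamma_{q_k}(p_k)$ on $[0,1]$.

Moving $g_{k,i}$ by at most $1/(2+2z_{k-1,i}^2)$ changes $q_k^2$ by at most $1/d$. Where $q_k\ge1/M$ and $\|p_k\|\le M\sqrt d$, this changes $\log\gamma_{q_k}(p_k)$ by at most $C$. At such points the conditional density is therefore at most $C(1+z_{k-1,i}^2)$.

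These bounds sum over $i$ to $2Cd$. With $\eta=1/(d\log d)$, it follows that w.h.p. all entries of $g_1$ and $g_2$ lie in $[\eta,1-\eta]$.

**Step 4: two coordinates cannot both be large.** Fix $i\ne j$. Let $\bar z_k\in\mathbb R^2$ consist of these two coordinates of $z_k$, and define

$$r_k=\|\bar z_{k-1}\|,\qquad \ell_k=\min(|z_{k-1,i}|,|z_{k-1,j}|),\qquad y_k=(x_{k,i}^2+x_{k,j}^2)^{1/2},$$

$$\tau=1+\max_{k\ge2}\|\bar z_k-\bar z_2\|+\max_{k\in\mathcal S}y_k\ \le\ \tau_i+\tau_j .$$

On $[0,1]^2$, the density (8) depends on $(g_{k,i},g_{k,j})$ only through $y_k$. Replace these two gains by $y_k$, for every $k$. This multiplies the density by the factors described in Lemma A.6.

Now rotate coordinates $i,j$ of all the $h_k$ by a common angle, keeping the $y_k$, the $p_k$ and the other gains fixed. This preserves Lebesgue measure, the numbers $r_k,q_k,\tau$, and every other factor of (8). Conditional on an orbit, the density of the angle is therefore proportional, up to constant factors, to

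$$\prod_{k=1}^nf_k(\ell_k),\qquad f_k(\ell)=\min\Big\{1,\frac{y_k}\ell,\frac{r_k^2-y_k^2}{\ell^2}\Big\}.$$

Consider an orbit with $y_k/r_k\in[\eta,1-\eta]$ for $k=1,2$. By Step 3, w.h.p. this holds for all pairs $i,j$. Let $R=d^{1/6}/\log^2d$. Call an angle *good* if $\ell_3\le\tau$ and *bad* if $\ell_3\ge R\tau$. Since $\tau\ge1$ and $r_3\le\sqrt d$, the good angles have measure at least $d^{-1/2}$.

We compare each factor at a bad angle with its value at a good angle.

- For $k=1,2$, we always have $\eta\le f_k(\ell_k)\le1$.
- For $k\ge3$, we have $|\ell_k-\ell_3|\le\tau$. So $\ell_k\le2\tau$ at a good angle and $\ell_k\ge(R-1)\tau$ at a bad one. As $f_k$ is nonincreasing, the ratio is at most $1$.
- For $k\in\mathcal S$, we also have $y_k\le\tau$, so $\ell f_k(\ell)$ is nonincreasing for $\ell\ge\tau$. The ratio is then at most $2/(R-1)$.

The conditional probability of a bad angle is thus at most $C\sqrt d\,\eta^{-2}R^{-L}$. Summing over pairs gives $Cd^{9/2-L/6}(\log d)^{2L+2}$, which tends to zero for $L\ge28$. Hence w.h.p.

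$$\min(|z_{2,i}|,|z_{2,j}|)\le R(\tau_i+\tau_j)\quad\text{for all }i\ne j.\tag{9}$$

**Step 5: conclusion.** List the $D$ largest coordinates of $z_2$ as $i_1,\dots,i_D$, in increasing order of $\tau_i$. Telescoping, then (9) and (7), give

$$\operatorname{top}(z_2)-z_{2,i_*}^2=\sum_{a=2}^D\min\Big\{z_{2,i_a}^2,\ \max_{b<a}z_{2,i_b}^2\Big\}\le4R^2\sum_a\tau_{i_a}^2\le\frac{Cd}{\log^2d}.$$

With (5), this proves both limits for $k=2$. They extend to $k>2$ because $\|u_k-u_2\|\to0$.

Now let $\beta>\beta_c$. For $k\in\mathcal S$ we have $|z_{k-1,i_*}|\ge c\sqrt d$, so (6) gives the bound on $g_{k,i_*}$. By Theorem 4.1(b) and $\|W_3^{(2)}\|\le M$, column $j_*$ of $W_3^{(2)}$ differs from $\pm(h_2-h_1)/\|m_2\|$ by $o_P(1)$. Since $\|m_2\|=\sigma_2\sqrt N\le Cd^{2/3}$, its entry $i_*$ has absolute value at least $c$. ∎

### A.5. Proof of Theorem 4.3

**(a)** Each gate preactivation is $q_k$ times an independent standard Gaussian. With prior probability at least $e^{-C\log^2d}$, all these Gaussians are below $-M\log d$.

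The prior bounds $q_k\ge1/M$ and $\|\zeta_k\|\le M\sqrt d$ in the proof of Lemma A.1 are unaffected by gating. They fail with probability at most $e^{-d}$. When all these events hold, every gate is at most $1/d$ and $\mathcal E\le1$. Thus $\mu\le e^{C\log^2d}P$.

By Lemma A.5(i) and Gaussian concentration, the bounds $\sigma_k\le C$ and $\|\xi_k\|\le C\sqrt d$ fail with prior probability at most $e^{-c\sqrt d}$. Also $P(\|\xi_k\|_\infty>K\log d)\le2de^{-K^2\log^2d/2}$. Taking $K$ large proves (a).

**(b)** Now $\Phi$ is constant. Hence $\mu=\tilde P$ and $E_\mu\|h_k\|^2\le(k+1)d$.

**(c)** Rotate both embeddings and all matrices that write to the residual stream, and apply the inverse rotation to all matrices that read from it. This preserves $P$ and $\mathcal E$, so $u_2$ is uniform.

Let $\vartheta_k$ be the angle between the two states $h_k,h_k'$. Integrating out the value matrix of a sink layer $k$ gives $(1+2\beta+\beta^2\sin^2\vartheta_{k-1})^{-d/2}$. With $\tilde P$ defined analogously, $\mu$ has density proportional to

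$$\Pi'=\prod_{a=1}^L(1+\kappa\sin^2\vartheta_{2a})^{-d/2},\qquad\kappa=\frac{\beta^2}{1+2\beta}.$$

The first sublayer is an odd map. So with probability at least $1/4$, we have $\cos\vartheta_1\ge0$ and $\|h_1\|,\|h_1'\|\le C\sqrt d$. Given such states, the four preactivations of the first FFN neuron on the two tokens are nonnegatively correlated standard Gaussians. They all exceed $d^{1/3}$ with probability at least $e^{-Cd^{2/3}}$.

On this event, for $k\ge2$, each state is a multiple of the column $W_3^{(2)}e_1$ plus a remainder. The coefficient is at least $d^{2/3}/2$, and the column's norm tends to $1/2$. The remainder has conditional second moment at most $Cd$ under $\tilde P$. By Markov's inequality, with conditional probability at least $1/2$, we have $\sin^2\vartheta_k\le Cd^{-1/3}$ for all $k\ge2$.

Therefore $\tilde E\Pi'\ge e^{-Cd^{2/3}}$, and every event $B$ of block 0 satisfies

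$$\mu(B)\le e^{Cd^{2/3}}E\big[\mathbf 1_B(1+\kappa\sin^2\vartheta_2)^{-d/2}\big].\tag{10}$$

In particular, $\sin\vartheta_2\le Cd^{-1/6}$ w.h.p.

Under $P$, the following statements fail with probability at most $e^{-cd}$. The least singular value of $[h_0,h_0']$ is at least $\sqrt d/2$. Each sublayer writes into a uniformly random plane independent of the current states, and projecting out that plane retains at least half the length of every vector in their span.

So the least singular value of $[h_2,h_2']$ is at least $\sqrt d/8$, and by (10) this also holds w.h.p. under $\mu$. It follows that $\|h_2\|\sin\vartheta_2\ge\sqrt d/8$, and likewise for $h_2'$. This proves (c). ∎

### A.6. Proofs of the Lemmas

**Proof of Lemma A.1.** By (1), $Z\ge(1+\beta)^{-Ld/2}$. It suffices to show that, for any $K$, a large $M$ gives $P(\mathcal G^c)\le e^{-Kd}$. The bounds on the matrices, $\zeta_k$ and $\xi_k$ are standard Gaussian estimates, with some constant $M_0$. They imply $\sigma_k\le d$.

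To bound $q_k$, let $I=\{i:g_{k,i}\ge\eta\}$ for a small constant $\eta$. Then $|I|\ge d/2$ except with probability $2^d\eta^{d/2}$. Condition on $g_k$, and let $P_I$ project onto the coordinates in $I$. For each $j<k$, the bound on the Gaussian density gives $\|P_Ih_j\|\ge\eta\sigma_j\sqrt d$ except with probability $(C\eta)^{d/2}$.

With $h_{-1}=0$, it follows that $\|h_j-h_{j-1}\|\le(M_0/\eta)\|P_Ih_j\|$. Hence $\|P_Ih_{j-1}\|\le(1+M_0/\eta)\|P_Ih_j\|$. Summing the increments gives

$$\|h_{k-1}\|\le k(1+M_0/\eta)^k\|P_Ih_{k-1}\|,$$

so $q_k$ is bounded below by a constant.

Given such a $q_k$, the entries of $v_k$ or $m_k$ are independent. Each has modulus below $\eta'$ with a probability that tends to zero with $\eta'$, uniformly in $q_k$. For small $\eta'$, a binomial bound shows that half of them exceed $\eta'$ with the required probability. Then $\sigma_k\ge\eta'/\sqrt2$. ∎

**Proof of Lemma A.2.** Let $\Lambda_g(h)=\log(1+\beta\|g\odot h\|^2/\|h\|^2)$. Uniformly in $g$, this function is bounded, its gradient is $O(\|h\|^{-1})$, and its Hessian is $O(\|h\|^{-2})$. Hence for every vector $\Delta$ with $h+\Delta\ne0$,

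$$|\Lambda_g(h+\Delta)-\Lambda_g(h)-\langle\nabla\Lambda_g(h),\Delta\rangle|\le C\|\Delta\|^2/\|h\|^2 .$$

For $\|\Delta\|\le\|h\|/2$ this is Taylor's theorem. Otherwise it follows from the first two bounds. Since $\Phi=E_ge^{-d\Lambda_g/2}$, Jensen's inequality gives

$$\log\Phi(h+\Delta)\ge\log\Phi(h)+\langle\nabla\log\Phi(h),\Delta\rangle-Cd\|\Delta\|^2/\|h\|^2 .$$

Under $\tilde P$, given $h_2$, each $h_k-h_2$ with $k\ge2$ is centered and has second moment at most $nd$. Applying Jensen's inequality again,

$$\tilde E[\Pi\mid h_2]\ge\Phi(h_2)^Le^{-Cd^2/\|h_2\|^2}.\tag{11}$$

The event $\{\|h_1\|\le C\sqrt d,\ \sigma_2\ge d^{1/6}\}$ has prior probability at least $e^{-Cd^{2/3}}$. Indeed, when $q_2\ge1/M$, the second condition follows from $a_{2,1},b_{2,1}\ge2Md^{1/3}$.

Condition on $(h_1,\sigma_2)$ in this event. The function $J(h)=\Phi(h)^L\mathbf 1\{\|h\|\ge\sigma_2\sqrt d/2\}$ is even, so

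$$E_\xi J(h_1+\sigma_2\xi)=e^{-\|h_1\|^2/(2\sigma_2^2)}\,E_\xi\Big[J(\sigma_2\xi)\cosh\frac{\langle\xi,h_1\rangle}{\sigma_2}\Big]\ge\tfrac12Z_*e^{-Cd^{2/3}} .$$

On the support of $J$ we have $d^2/\|h\|^2\le4d^{2/3}$. Combining this with (11) proves the lemma. ∎

**Proof of Lemma A.3.** Under $\tilde P$, condition on the past and $g_j$, and also on $(a_j,b_j/\|b_j\|)$ if $j$ is even. Then $\log\sigma_j$ is a translate of the logarithm of a chi variable with $d$ or $N$ degrees of freedom. Its density is at most $C\sqrt d$.

The law of $(\log\sigma_j,\xi_j)_j$ restricted to $A$ is therefore at most $\eta(C\sqrt d)^n$ times the product of Lebesgue measure and the Gaussian law of the $\xi_j$. On $\mathcal G$, the logarithms lie in a box of volume $\log^n(Md)$. Integrate $\mathbf 1_B\Pi$, divide by $Z$, and apply Lemma A.2. ∎

**Proof of Lemma A.4.** Let $\chi$ be the $\chi_d^2$ density and $\Psi(u,s)=\chi(s)\prod_i\psi(\sqrt{\beta s}\,u_i)$. By (1), for a large constant $K$, the interval $J=[d/K,Kd]$ contributes at least half of $\Phi(u)=\int\Psi\,ds$.

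The product in $\Psi$ equals $E_ge^{-\beta s\|g\odot u\|^2/2}$, so $|\partial_s\log\Psi|\le C$ on $J$. Consequently both $\Phi(u)^L$ and $\int_J\Psi^Lds$ are within a factor $d^C$ of $\max_J\Psi^L$.

Change variables to $t=\sqrt{\beta s}\,u\in\mathbb R^d$, so that $dt\propto s^{d/2-1}ds\,du$, and put $\rho=\|t\|^2/d$. Up to a factor $d^{\pm C}$, $\nu$ is the law of $t/\|t\|$ under the density proportional to

$$\mathbf 1\{\beta/K\le\rho\le\beta K\}\;e^{dF(\rho)}\prod_i\pi(t_i).$$

Here, for any $0\le\lambda<L/(2\beta)$, we may take

$$\pi(t)\propto\psi(t)^Le^{-\lambda t^2},\qquad F(\rho)=\frac{L-1}2\log\rho-\Big(\frac L{2\beta}-\lambda\Big)\rho .$$

Since $\psi(t)\asymp(1+|t|)^{-1}$ and $L\ge6$, the probability density $\pi$ has a finite fourth moment. Let $V$ be its variance. The strictly concave function $F$ is maximal at $\rho_*=(L-1)\beta/(L-2\lambda\beta)$.

If $\beta\ge\beta_c$, choose $\lambda=0$, which gives $V/\rho_*=\beta_c/\beta$. Otherwise, use continuity to choose $\lambda>0$ with $V=\rho_*$. In both cases $1-V/\rho_*=(1-\beta_c/\beta)_+$. We take $K$ large enough that $\rho_*$ is interior to the allowed range.

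Under $\pi^{\otimes d}$, the event $|\rho-\rho_*|\le Cd^{-1/2}$ has probability at least $d^{-C}$. To see this, require $t_1^2\in(\rho_*-V)d+[0,\sqrt d]$ and apply Chebyshev's inequality to the other coordinates. The first requirement has at least inverse-polynomial probability, because $\lambda=0$ whenever $\rho_*>V$.

On this event $dF(\rho)\ge dF(\rho_*)-C$. Thus for every set $U$ of directions and every fixed $\epsilon>0$,

$$\nu(U)\le d^C\,\pi^{\otimes d}\big(t/\|t\|\in U,\ |\rho-\rho_*|\le\epsilon\big)+e^{-c_\epsilon d}.\tag{12}$$

*(i)* Put $b=d^{1/14}$. Under $\pi^{\otimes d}$, the expected number of $i$ with $|t_i|>b$ is $O(d^{9/14})=o(D)$. So fewer than $D$ coordinates exceed $b$, except with probability $e^{-D}$. In that case $\|t\|^2-\operatorname{top}(t)$ differs from $\sum_i\min(t_i^2,b^2)$ by at most $Db^2=o(d)$.

By Hoeffding's inequality, the last sum is within $\epsilon d$ of $Vd$, except with probability $e^{-c_\epsilon d^{5/7}}$. Now (12), with $\epsilon$ small, gives (i).

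*(ii)* The law $\pi$ is symmetric and not Gaussian. Choose $\omega$ with $\int\cos(\omega t/\sqrt{\rho_*})\,d\pi\ne e^{-\omega^2/2}$, and let $H(u)=d^{-1}\sum_i\cos(\omega\sqrt d\,u_i)$. By Cauchy–Schwarz,

$$\Big|H(t/\|t\|)-d^{-1}\sum_i\cos(\omega t_i/\sqrt{\rho_*})\Big|\le|\omega|\,\big|1-\sqrt{\rho/\rho_*}\big| .$$

By (12) and Hoeffding's inequality, $H$ concentrates exponentially under $\nu$ at the first of the two values. The same calculation for Gaussian coordinates shows that it concentrates exponentially under $du$ at the second.

So there is a set $U$ of uniform measure at most $e^{-cd}$ with $\nu(U^c)\le e^{-cd}$. Cauchy–Schwarz on $U$ and on $U^c$ gives $\int\Phi^{L/2}du\le2e^{-cd/2}Z_*^{1/2}$. That is, $\|\Phi\|_{L/2}\le e^{-c'd}\|\Phi\|_L$. Interpolating between the exponents $L/2$ and $L$ proves (ii). ∎

**Proof of Lemma A.5.** Since $X_j\le a_j^2b_j^2$, we have $P(X_j>z)\le P(a_j^2+b_j^2>2\sqrt z)=e^{-\sqrt z}$. For $\epsilon\in(0,1)$ and $\lambda=(1-\epsilon)/\sqrt z$,

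$$E[e^{\lambda X_j}\mathbf 1\{X_j\le z\}]\le1+\lambda E\big[X_je^{(1-\epsilon)\sqrt{X_j}}\big]\le1+C_\epsilon\lambda .$$

Therefore

$$P(\Sigma\ge y,\ \max_jX_j\le z)\le\exp\big(-(1-\epsilon)(y-C_\epsilon N)/\sqrt z\big).\tag{13}$$

Taking $z=y$ and $\epsilon=1/2$, and adding $Ne^{-\sqrt y}$, proves (i). For $y\asymp d^{4/3}$, letting $\epsilon\to0$ gives $P(\Sigma\ge y)\le e^{-(1-o(1))\sqrt y}$.

For (ii), let $A=\{\max_jX_j\le(1-\delta)\Sigma\}$. Split according to whether $\Sigma\ge(1+\delta)y$, and use (13) with $z=(1-\delta^2)y$ in the other case. This gives

$$P(A,\ \Sigma\ge y)\le e^{-(1+c_\delta)\sqrt y}.$$

To pass to densities, write $\Sigma=\|b\|^2\Sigma'$, where $\|b\|$ is independent of $(\Sigma',\mathbf 1_A)$. Let $\chi$ now be the $\chi_N^2$ density, and put $s=y/\Sigma'$. The density of $\Sigma$ restricted to $A$ is $y^{-1}E[\mathbf 1_A\,s\chi(s)]$.

We have $\chi(s)\le\frac12P(\chi_N^2\ge s)$ for all $s$, and $s\chi(s)\le e^{-d}$ for $s>d^2$. The restricted density is thus at most

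$$d^2P(A,\ \Sigma\ge y)+e^{-d}\le e^{-(1+c_\delta/2)\sqrt y}.$$

For the unrestricted density, require $a_1\in[y^{1/4},y^{1/4}+1]$ and $\sum_{j\ge2}X_j\le2N$. This has probability $e^{-(1/2+o(1))\sqrt y}$. On this event $\phi(qa_1)/q=(1+o(1))y^{1/4}$, uniformly for $q\ge1/M$. Averaging over $b_1$, the conditional density of $\Sigma$ at $y$ is $e^{-(1/2+o(1))\sqrt y}$.

The unrestricted density is therefore at least $e^{-(1+o(1))\sqrt y}$, and the ratio of the two densities tends to zero. ∎

**Proof of Lemma A.6.** The density is $1/(a\ell)$ times the length of the arc of radius $y$ inside $[0,a]\times[0,\ell]$. There are three cases.

- If $y\le\ell$, the length is $\pi y/2$.
- If $\ell\le y\le a$, the arc has vertical extent $\ell$ and horizontal extent at most $\ell$. Its length lies in $[\ell,2\ell]$.
- If $a\le y<r$, put $\Delta=r^2-y^2\le\ell^2$. The vertical extent is $\ell-\sqrt{\ell^2-\Delta}\in[\Delta/(2\ell),\Delta/\ell]$, and the horizontal extent is at most $\Delta/a$. The length lies in $[\Delta/(2\ell),2\Delta/\ell]$.

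In each case, the length is within a factor $2$ of $\ell\min\{1,y/\ell,(r^2-y^2)/\ell^2\}$. Since $a\le r\le\sqrt2\,a$, the lemma follows. ∎
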